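\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\en}{\end{equation}}
\newcommand{\Q}{\mathbb{Q}_2}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Conformal invariance of critical eigenfunctions of ultrametric random matrices at weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove conformal invariance at the Anderson transition of the complex Gaussian ultrametric ensemble, for all sufficiently small values of the ratio $J/W$ of hopping to diagonal disorder. The zero-energy correlation functions of $\prod_i|\Psi(x_i)|^{2q_i}$, with $q_i>0$ and $\sum_iq_i=1$, have strictly positive scaling limits on the $2$-adic line. The limits are covariant under $PGL_2(\Q)$ and obey Abelian fusion. Their conformal weights are the multifractal exponents, which are nevertheless not parabolic. For fixed $q>1/2$ the virial formula of Fyodorov, Ossipov and Rodriguez is the first term of a convergent expansion. At $q=1/2$, where that formula diverges, the correction is of order $(J/W)^{1/2}$.
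\end{abstract}

\noindent PACS numbers: 72.15.Rn, 71.30.+h, 11.25.Hf, 05.45.Df
\bigskip

A transformation of a metric space is called {\it M\"obius}, or globally conformal, if it preserves cross-ratios of distances. On the field $\Q$ of $2$-adic numbers, whose norm $|x|$ is ultrametric, the basic examples are the fractional linear maps, which form the group $PGL_2(\Q)$. Besides translations and dilations this group contains the inversion $x\mapsto1/x$, which exchanges short and long distances.

Critical systems are commonly expected to acquire conformal symmetry, but for Anderson transitions this is in dispute. Critical eigenfunctions are multifractal \cite{EM}. Each power $|\Psi|^{2q}$ has its own dimension $\Delta_q$, and two nearby powers $q_1,q_2$ should fuse into the single power $q_1+q_2$ \cite{DL}. In Euclidean space of dimension at least two, conformal invariance together with a strong form of this Abelian fusion has been argued to force $\Delta_q\propto q(1-q)$ \cite{BWZ,KCGM,PG}. Deviations from a parabola have therefore been read as a loss of conformal invariance \cite{KCGM,PG}, while for the quantum Hall transition the parabola continues to be defended \cite{MSZ}. Our purpose is to settle the question, at weak coupling, in the ultrametric ensemble of Fyodorov, Ossipov and Rodriguez \cite{FOR}. We find that its critical eigenfunctions are conformally invariant and that their spectrum is not parabolic. We know of no earlier published proof of conformal invariance at a metal-insulator transition in a Wigner--Dyson class.

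Hierarchical models have long served as a setting for rigorous renormalization \cite{Dyson,BS}. Their relation to $p$-adic conformal symmetry was developed in \cite{Melzer,LM,Abd}. For the ultrametric ensemble, von Soosten and Warzel proved, in its real symmetric version, localization on the whole insulating side and delocalization on part of the metallic side \cite{vSW1,vSW2}. The critical exponents have been obtained by formal expansions \cite{FOR,ROF,BG}, and an approximate recursion for the related power-law ensemble was studied in \cite{FKW}. The recursion used below is exact. The passage from a reversible recursion on a tree to conformal covariance is known from \cite{HSSS,HLM}. What has to be shown is that the random matrices produce such a recursion and that it converges.

We first recall the model. The $N=2^K$ sites are the leaves of a binary tree, and $d(i,j)$ is the graph distance between them. The Hermitian matrix $H$ has independent centred Gaussian entries, real on the diagonal and complex above it, with
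\be
\langle H_{ii}^2\rangle=W^2,\qquad \langle|H_{ij}|^2\rangle=J^2\,2^{2-d(i,j)} .
\en
This is the critical case $p=2$ of \cite{FOR}. We put $J=1$ and $\eps=J/W$. Let $E_a$ and $\Psi_a$ be the eigenvalues and normalized eigenvectors. The mean density of states at zero energy and the averaged inverse participation ratios are
\[
g_K=\frac1N\Big\langle\sum_a\delta(E_a)\Big\rangle,\qquad
\langle I_q\rangle=\frac1{g_K}\Big\langle\sum_a\delta(E_a)|\Psi_a(1)|^{2q}\Big\rangle .
\]
To take a scaling limit, write $K=k+M$ and identify the sites with the balls of radius $2^{-k}$ inside $\{x\in\Q:|x|\le2^M\}$. Then $\Psi_a(x)$ denotes the component at the site containing $x$.

\begin{theorem}\label{main}
There is $\eps_0>0$ such that for each $0<\eps\le\eps_0$ there are real exponents $\Delta_q$, $0<q\le1$, with the following properties. Let $n\ge2$, let $q_1,\dots,q_n>0$ satisfy $\sum_iq_i=1$, and let $x_1,\dots,x_n\in\Q$ be distinct.

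(i) The following joint limit exists, and is finite and strictly positive:
\be\label{limit}
C_{q_1\dots q_n}(x_1,\dots,x_n)=\lim_{k,M\to\infty}2^{k\sum_i\Delta_{q_i}}
\Big\langle\sum_a\delta(E_a)\prod_{i=1}^n|\Psi_a(x_i)|^{2q_i}\Big\rangle .
\en

(ii) For every $\varphi\in PGL_2(\Q)$ that sends no $x_i$ to infinity,
\be\label{cov}
C_{q_1\dots q_n}(\varphi(x_1),\dots,\varphi(x_n))=\prod_{i=1}^n|\varphi'(x_i)|^{-\Delta_{q_i}}\;C_{q_1\dots q_n}(x_1,\dots,x_n).
\en

(iii) If $n\ge3$, then with a constant $c(q_1,q_2)>0$ independent of the other points and powers,
\be\label{fusion}
\lim_{x_2\to x_1}\frac{C_{q_1q_2q_3\dots q_n}(x_1,x_2,x_3,\dots,x_n)}{|x_1-x_2|^{\Delta_{q_1+q_2}-\Delta_{q_1}-\Delta_{q_2}}}
=c(q_1,q_2)\,C_{q_1+q_2,q_3\dots q_n}(x_1,x_3,\dots,x_n).
\en
\end{theorem}

The requirement $\sum_iq_i=1$ is the neutrality condition identified in \cite{KCGM}. A map $\varphi$ with two fixed points has reciprocal derivatives there, so (i) and (ii) with $n=2$ contain the relation $\Delta_q=\Delta_{1-q}$ of \cite{MFME} for $0<q<1$. The next theorem identifies the weights.

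\begin{theorem}\label{exponents}
For every $\bar q\ge1$ and all $0<\eps\le\eps_0(\bar q)$, the function $\Delta_q$ extends to $0<q\le\bar q$ so that $N^{q-1+\Delta_q}\langle I_q\rangle$ has a finite positive limit as $N\to\infty$. Moreover $g_K\to g=\eps/\sqrt{2\pi}+O(\eps^2)$. For fixed $q>1/2$ and small $\eps$, $\Delta_q$ is the sum of a convergent power series in $g$,
\be\label{virial}
\Delta_q=1-q+\frac{\pi g}{\ln2}\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)}+O(g^2),
\en
whereas
\be\label{half}
\Delta_{1/2}=\frac12-\Big(\frac{\eps}{\sqrt2\,\ln2}\Big)^{1/2}+O(\eps).
\en
\end{theorem}

In terms of $d_q=1+\Delta_q/(q-1)$, Eq.~(\ref{virial}) is the formula predicted in \cite{FOR}. The ratio of Gamma functions is not quadratic on any interval. Hence, on any prescribed interval of positive $q$, $\Delta_q$ is not a quadratic polynomial once $\eps$ is small enough (below $q=1/2$, use the symmetry).

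The proofs proceed as follows. We encode a block of the matrix by a function of finitely many variables, on which one generation of the tree acts by a compact operator (Lemmas \ref{L1} and \ref{L2}). An exact inversion identity, Eq.~(\ref{inv}), forces the marginal coupling to converge (Lemma \ref{L3}). We then construct the scaling operators and prove that their amplitudes do not vanish (Lemmas \ref{L4} and \ref{L5}). The same identity finally gives conformal covariance.

We begin with the recursion. The letter $G$ always denotes a new independent GUE matrix of the appropriate size, with $\langle|G_{ij}|^2\rangle=1$ for all $i,j$. Let $X_0$ be a centred real Gaussian of variance $W^2-1$, and put
\be\label{rec}
X_{k+1}=2(X_k\oplus X_k')+\sqrt3\,G,
\en
where $X_k'$ is an independent copy of $X_k$. Comparison of variances shows that $X_K+G$ has the law of $NH$.

A continuous function $f$ on $\mathbb C^m$ has {\it charge} $q\ge0$ if $f(c\psi)=|c|^{2q}f(\psi)$ for $c\in\mathbb C\setminus\{0\}$. All charges below lie in $[0,\bar q]$. For a random Hermitian matrix $X$ with eigenvalues $\lambda_a$ and normalized eigenvectors $\phi_a$, put $\ell(X,f)=\langle\sum_a\delta(\lambda_a)f(\phi_a)\rangle$. Suppose that a diagonal entry $X_{00}$ is independent of the other entries and has density $p$. Let $\gamma$ be the rest of its column and $X'$ the complementary minor. Since $\partial\lambda_a/\partial X_{00}=|\phi_a(0)|^2$, integration over $X_{00}$ gives
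\be\label{schur}
\ell(X,f)=\big\langle p(\gamma^*X'^{-1}\gamma)\,f(\psi)\,\|\psi\|^{2-2q}\big\rangle,\qquad \psi=(1,-X'^{-1}\gamma).
\en
In particular $0\le g_k\le g_0=\eps/\sqrt{2\pi}$, which is Wegner's bound \cite{Wegner}. At charge one the norm of $\psi$ drops out of (\ref{schur}). Therefore, for every positive diagonal matrix $D$,
\be\label{weyl}
\ell(DXD,f)=\ell(X,f\circ D^{-1})\qquad(q=1).
\en

To follow (\ref{rec}) with bounds independent of the matrix size we use a supersymmetric integral \cite{Efetov}. Take $\psi,\chi\in\mathbb C^m$ and Grassmann vectors $\xi^a,\bar\xi^a$, $a=1,2$. Set
\[
M_{jk}=\bar\chi_j\psi_k+\bar\psi_j\chi_k+\sum_a\bar\xi^a_j\xi^a_k,\qquad Q_{ab}=\bar\xi^a\xi^b,
\]
\[
P=\|\psi\|^2,\qquad P'=\|\chi\|^2,\qquad \alpha+i\beta=\chi^*\psi .
\]
Let $\Theta_1,\dots,\Theta_8$ be the odd scalar products $\bar\xi^a\psi$, $\bar\xi^a\chi$, $\psi^*\xi^a$, $\chi^*\xi^a$. For a deterministic Hermitian $X$ define
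\be\label{F}
F_{X,f}(A)=\int f(\psi)\exp\Big\{i\sum_{j,k}X_{jk}M_{jk}-\eta(P+P')-2iw\alpha-i\Tr zQ+\sum_{l=1}^8\theta_l\Theta_l\Big\}.
\en
Here $A=(\eta,w,z,\theta)$, with $\re\eta>0$, $w$ real, $z$ a complex $2\times2$ matrix, and $\theta_l$ Grassmann generators. The integral is over all fields. It is normalized so that, for $\eta>0$,
\be\label{body}
F_{X,f}\big|_{\theta=0}=\frac{\det(X-z_1)\det(X-z_2)}{\det((X-w)^2+\eta^2)}\,\langle f(\psi)\rangle_\psi ,
\en
where $z_{1,2}$ are the eigenvalues of $z$, and $\psi$ is a centred complex Gaussian vector with covariance $\eta((X-w)^2+\eta^2)^{-1}$. Direct sums become products, $F_{X\oplus X',f\otimes f'}=F_{X,f}F_{X',f'}$, and charges add. The empty matrix gives $F=1$.

Let $\cB_j$ be the Banach space of Borel functions of $(\eta,w,z)$ on $\re\eta\ge1$, entire in $z$ and with values in the Grassmann algebra of the $\theta_l$, for which
\[
\|F\|_j=\sup e^{-j|A|/10}|F(A)|<\infty,\qquad |A|=|\eta|+|w|+\|z\| .
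\]
We write $\|F\|=\|F\|_1$. Multiplication is bounded from $\cB_i\times\cB_j$ to $\cB_{i+j}$. By (\ref{F}), $F_{X,f}\in\cB_1$ depends continuously on $X$ and $f$, and its norm grows at most polynomially in $X$.

\begin{lemma}\label{L1}
For each charge $q$ there is a linear operator $T$, bounded from $\cB_2$ to $\cB_1$, compact on $\cB_1$ and norm continuous in $q$, such that
\be\label{T}
TF_{X,f}=2^q\langle F_{2X+\sqrt3G,f}\rangle
\en
for matrices of all sizes. The rule $L(F_{X,f})=\ell(X+G,f)$ defines a linear functional on the span of the $F_{X,f}$ of charge $q$, and $|L(F)|\le C\|F\|_3$.
\end{lemma}

\begin{proof}
A common rescaling of all fields has Berezinian one, so $2^qF_{2X,f}(A)=F_{X,f}(A/2)$. It remains to treat the average over $X+\sqrt t\,G$. This multiplies the integrand of (\ref{F}) by
\[
\exp\Big\{-\frac t2\sum_{j,k}M_{jk}M_{kj}\Big\}=\exp\Big\{-t\alpha^2+\frac t2\Tr Q^2-t\,\Xi\Big\}\exp\{-t(PP'-\beta^2)\},
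\]
where $\Xi=\sum_a[(\bar\xi^a\psi)(\chi^*\xi^a)+(\bar\xi^a\chi)(\psi^*\xi^a)]$. The first factor is produced by three operations: averaging over a real Gaussian shift of $w$ with variance $t/2$, averaging over $z\to z+i\sqrt t\,G$, and applying a fixed polynomial in the $\partial/\partial\theta_l$. They are bounded on every $\cB_j$. Call the result $\widetilde F$.

For the second factor put $p_0=P+P'$ and $\bp=(P-P',2\beta)$, so that $p_0^2-\bp^2=4(PP'-\beta^2)\ge0$. We use a contour of the Sch\"afer--Wegner type \cite{SW}. For any $\lambda>0$, with $\tau=\sqrt{\lambda^2+\by^2}+is$,
\be\label{SW}
e^{-\eta p_0-t(p_0^2-\bp^2)/4}=(\pi t)^{-3/2}\int_{\mathbb R^2}d\by\int_{\mathbb R}ds\;e^{((\tau-\eta)^2-\by^2)/t}\,e^{-\tau p_0-\by\cdot\bp}.
\en
To check this, shift the $\tau$ contour to $\eta+i\mathbb R$ at fixed $\by$ and do the Gaussian integrals. With $\sigma=\re\tau-\lambda\ge0$, the modulus of the kernel is
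\be\label{kernel}
\big|e^{((\tau-\eta)^2-\by^2)/t}\big|=\exp\big\{[(\lambda-\re\eta)^2-2\sigma\re\eta-(s-\im\eta)^2]/t\big\},
\en
and the radial part of $d\by$ is $(\lambda+\sigma)d\sigma$. The absolute value of the field integrand has an integral that is polynomially bounded in $\sigma$, so the order of integrations can be exchanged.

Put $\eta'=\sqrt{\tau^2-\by^2}$, $b=\tau-y_1$ and $r=\sqrt{b/\eta'}$. For real $\tau>|\by|$ the substitution
\[
\psi\to r\psi,\qquad \chi\to r^{-1}\chi+i(y_2/b)r\psi
\]
turns $\tau p_0+\by\cdot\bp$ into $\eta'(P+P')$. It has Jacobian one, preserves $M_{jk}$, $\alpha$ and $\Xi$, acts linearly on the $\Theta_l$, and multiplies $f$ by $r^{2q}$. (This is the highest-weight property of multifractal observables used in \cite{GMZ}.) By analytic continuation in $\tau$,
\be\label{heat}
\langle F_{X+\sqrt tG,f}(A)\rangle=(\pi t)^{-3/2}\int d\by\,ds\;e^{((\tau-\eta)^2-\by^2)/t}\,r^{2q}\,\widetilde F(\eta',w,z,\theta'),
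\en
where $\theta'$ is linear in $\theta$ with coefficients $r^{\pm1}$ and $\pm iry_2/b$. On the contour we have
\[
\eta'^2=(\tau+|\by|)(\tau-|\by|)=(\lambda+is)^2+2is\sigma .
\]
For $u,v$ in the right half-plane, $(\re\sqrt{uv})^2\ge\re u\re v$. Also, both $|b|$ and $|\eta'|$ lie between $|\tau-|\by||$ and $|\tau+|\by||$. Hence
\be\label{contour}
\re\eta'\ge\lambda,\qquad |\eta'|\le|\lambda+is|+\sigma,\qquad |r|^{\pm2},\ |y_2/b|\le4(1+\sigma/\lambda)^2 .
\en

Define $TF$, for any $F\in\cB_2$, by applying the right side of (\ref{heat}) to $F(\cdot/2)$, with $t=3$ and $\lambda=\lfloor\re\eta\rfloor+1\ge2$. Eqs.~(\ref{kernel}) and (\ref{contour}) give $\|TF\|_{j/2}\le C\|F\|_j$ for $j=1,2$, and the same bound for $\partial_qT$. The image of the unit ball of $\cB_1$ is thus bounded in $\cB_{1/2}$. It is equicontinuous on bounded parts of each strip $\lfloor\re\eta\rfloor=\mathrm{const}$, since the kernel is smooth in $\eta$ and $w$ and Cauchy's estimate applies in $z$. Compactness follows from the Arzel\`a--Ascoli theorem.

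To bound $L$, let $h(\eta)=\partial_{z_{11}}\partial_{z_{22}}\langle F_{X+G,f}\rangle$ at $w=0$, $z=0$, $\theta=0$ and $0<\eta\le1$. If $\lambda_1$ is the eigenvalue of $X+G$ nearest to zero, (\ref{body}) bounds the quantity being averaged by $C_{m,f}\,\eta^q(\lambda_1^2+\eta^2)^{-1-q}$. Substituting $\lambda_1=\eta u$, we get by dominated convergence
\be\label{Llimit}
\lim_{\eta\to0}\eta^{1+q}h(\eta)=\Gamma(1+q)\int\frac{du}{(1+u^2)^{1+q}}\;\ell(X+G,f).
\en
This extends linearly to combinations $F$. On the other hand, (\ref{heat}) with $t=\lambda=1$ gives
\[
h(\eta)=\pi^{-3/2}e^{\eta^2}\int d\by\,ds\;e^{\eta'^2-2\eta\tau}(b/\eta')^q\,\tilde h(\eta'),
\]
where $\tilde h$ is holomorphic and $|\tilde h(\eta')|\le C\|F\|_3e^{|\eta'|}$ for $\re\eta'\ge1$. At fixed $\by$ we move the contour to $\re\eta'=1$. This is allowed because $\tau=\sqrt{\eta'^2+\by^2}$ avoids $(-\infty,|\by|]$ and $e^{\eta'^2}$ decays in vertical strips. On the new contour $|d\tau|=|\eta'd\eta'/\tau|$ and $\re\tau\ge1$, and $|\tau-|\by||\le|\by|/4$ when $|\by|\ge2|\eta'|$. Consequently
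\[
\int d\by\,|e^{-2\eta\tau}|\,|b|^q/|\tau|\le C(|\eta'|^{2+q}+\eta^{-1-q}),
\]
and $|h(\eta)|\le C\|F\|_3\,\eta^{-1-q}$. With (\ref{Llimit}) this shows that $L$ is well defined and bounded.
\end{proof}

For $q>0$ let $\cX_q\subset\cB_1$ be the closed span of the $F_{X,f}$ of charge $q$. Let $\cX_0$ be the closed span of the even combinations $F_{X,1}+F_{-X,1}$. The charge at which $T$ and $L$ are taken is always that of their argument. By Lemma \ref{L1}, $(F,F')\mapsto T(FF')$ is bounded from $\cX_q\times\cX_{q'}$ to $\cX_{q+q'}$, and $L$ is bounded on products of up to three factors. Since the sum of $\sqrt3G$ and an independent $G$ has the law of $2G$,
\be\label{LT}
L(TF)=2^{q-1}L(F).
\en

Now we come to the inversion identity. Conjugation by $D=2^{1/2}\oplus2^{-1/2}$ takes the law of $[X\oplus(2X'+\sqrt3G)]+G$ to that of $[(2X+\sqrt3G)\oplus X']+G$. If $f$ and $f'$ have charges $q$ and $q'$, composition with $D^{-1}$ multiplies $f\otimes f'$ by $2^{q'-q}$. For $q+q'=1$, Eqs.~(\ref{weyl}) and (\ref{T}) therefore give $L(TF_{X,f}\cdot F_{X',f'})=L(F_{X,f}\cdot TF_{X',f'})$. By continuity,
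\be\label{inv}
L\big(T(F_1F_2)\,F_3F_4\big)=L\big(F_1F_2\,T(F_3F_4)\big)\qquad\text{for } F_i\in\cX_{q_i},\quad \sum_iq_i=1 .
\en

Next we find the top of the spectrum of $T$. Write $[u]=\sqrt{1+u^2}$. Let $F^q_u$ be the function (\ref{F}) of the $1\times1$ matrix $u$ with $f=|\psi|^{2q}$. For $q=0$ we average it over $\pm u$. Put
\[
E^q_u=F^q_u-\Gamma(1+q)[u]^{-2q}\eta^q,\qquad R_q=\int E^q_u\,du .
\]
Let $\omega(F)$ be the value of $F$ at $\eta=1$, $w=0$, $z=\diag(i,-i)$, $\theta=0$. This functional is multiplicative. The determinants in (\ref{body}) cancel at this point, so $\omega(F_{X,f})\ge0$ for $f\ge0$, and $\omega T=\omega$ at charge zero.

\begin{lemma}\label{L2}
The functions $\eta^q$ and $R_q$ belong to the closed span of the $F^q_u$ (together with $1$ if $q=0$), and $(\omega,L)$ is the basis dual to $(\eta^q,R_q)$. They satisfy
\be\label{jordan}
T\eta^q=2^{-q}\eta^q,\qquad TR_q=2^{q-1}R_q+b_q\eta^q,
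\en
where $b_q$ is continuous for $q>0$ and $b_{1/2}=\sqrt{\pi/2}\,\ln2$. On the quotient of $\cX_q$ by these two vectors the spectral radius of $T$ is at most $2^{q-1-\kappa}$, where $\kappa=\min(q,1)$ for $q>0$ and $\kappa=1$ for $q=0$.
\end{lemma}

\begin{proof}
For a single level $u$, integration over the Grassmann fields and $\chi$ leaves the measure
\[
\nu_u(d\psi)=\frac{d^2\psi}{\pi\eta}\,e^{-((u-w)^2+\eta^2)|\psi|^2/\eta}\,(u^2+uS_1+S_0).
\]
Here $S_0,S_1$ are fixed polynomials in $\psi$, $(u-w)\psi$, their conjugates, $z$, $\theta$ and $1/\eta$. We integrate $|\psi|^{2q}$ and continue analytically in $\eta$. For $\re\eta\ge1$ we have $|(u-w)^2+\eta^2|\ge c[u]^2/|A|^2$, so the expansion in $1/u$ has remainders polynomial in $|A|$. This gives $\|E_u^q\|\le C[u]^{-1-2q}$ for $q>0$. For $q=0$ the term in $1/u$ cancels and $\|E^0_u\|\le C[u]^{-2}$. Thus the integral $R_q$ converges, is continuous in $q>0$, and
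\be\label{etaq}
\eta^q=\lim_{u\to\infty}u^{2q}F^q_u/\Gamma(1+q).
\en
Eqs.~(\ref{T}) and (\ref{etaq}) give the first relation in (\ref{jordan}). The duality of the bases follows from $\omega(E^q_u)=0$ and $L(F^q_u)=p_1(u)$, where $p_1$ is the standard Gaussian density.

For the rest, fix $X$, a function $f$ that is smooth away from the origin, and a point $A$ with real $\eta>1$. Constants may now depend on these. With $s=2^j$,
\[
T^jF_{X,f}=s^q\langle F_{sX',f}\rangle,\qquad X'=X+\sqrt{1-s^{-2}}\,G .
\]
Let $u_a$ and $\phi_a$ be the eigenvalues and eigenvectors of $sX'$, with $|u_1|\le|u_2|\le\cdots$. In this basis $F_{sX',f}=\int f(\sum_a\psi_a\phi_a)\prod_a\nu_{u_a}(d\psi_a)$. If $\nu_u^0$ is the complex Gaussian law of variance $\eta[u]^{-2}$, the formula for $\nu_u$ shows that
\[
\int|\psi|^l\,|\nu_u-\nu_u^0|(d\psi)\le C_l[u]^{-l-1}\qquad(l\ge0).
\]
Let $q>0$. Replacing $\nu_{u_a}$ by $\nu^0_{u_a}$ for all $a\ge2$ costs $O([u_1]^{-2q}[u_2]^{-1})$. Then split $\nu_{u_1}$ into $\nu^0_{u_1}$ and $\nu_{u_1}-\nu^0_{u_1}$. The first part gives $\eta^q$ times a number independent of $A$. In the second part we drop the $\psi_a$ with $a\ge2$, using $|f(v+v')-f(v)|\le C\|v'\|^\kappa(\|v\|+\|v'\|)^{2q-\kappa}$. This leaves $f(\phi_1)E^q_{u_1}$. The analogous terms with $a\ge2$ are within the first error. Thus, modulo $\eta^q$,
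\[
F_{sX',f}=\sum_af(\phi_a)E^q_{u_a}+O\big([u_1]^{-2q}[u_2]^{-1}+[u_1]^{-1-2q+\kappa}[u_2]^{-\kappa}\big).
\]
For $q=0$, expanding the product over levels and averaging over $\pm X'$ gives the same formula with error $O([u_1]^{-1}[u_2]^{-1})$.

The joint eigenvalue density of $X'$ has a Gaussian upper bound uniform in $j\ge1$, so the errors average to $O(j^2s^{-1-\kappa})$. The eigenvalue density of $X'$ weighted by $f(\phi_a)$ is uniformly bounded and Lipschitz, and its value at zero is $L(F_{X,f})+O(s^{-2})$. Hence, for a dense set of $F\in\cX_q$, pointwise and modulo $\eta^q$,
\be\label{asym}
T^jF=2^{j(q-1)}L(F)R_q+O\big(j^22^{j(q-1-\kappa)}\big).
\en
Take $2^{q-1-\kappa}<\varrho<2^{q-1}$. As $T$ is compact on $\cX_q/\mathbb C\eta^q$, the sequence $T^jF$ there is a finite sum of terms $j^l\mu^jF_{l,\mu}$ with $|\mu|\ge\varrho$, plus $o(\varrho^j)$. A nonzero scalar sum of this form cannot be $o(\varrho^j)$. Also, elements of $\cX_q$ are holomorphic in $\eta$ and so are determined by their values at real $\eta>1$. By (\ref{asym}) the finite sum must equal $2^{j(q-1)}L(F)R_q$. So the spectral projection for $|\mu|\ge\varrho$ is $F\mapsto L(F)R_q$. This proves the spectral bound and the second relation in (\ref{jordan}), with $b_q=\omega(TR_q)$.

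Finally, for $q>1/2$, Eq.~(\ref{T}) shows that
\[
\widetilde R_q=\int F^q_u\,du=R_q+q\sqrt\pi\,\Gamma(q-1/2)\,\eta^q
\]
is an eigenvector with eigenvalue $2^{q-1}$. Hence $b_q=(2^{q-1}-2^{-q})\,q\sqrt\pi\,\Gamma(q-1/2)$, and we let $q\to1/2$.
\end{proof}

We return to the ensemble. A block of $2^k$ sites, without or with a marked site, is described by
\[
Z_k=\langle F_{X_k,1}\rangle\in\cX_0,\qquad Y^q_k=2^{kq}\langle F_{X_k,|\psi_1|^{2q}}\rangle\in\cX_q .
\]
Eq.~(\ref{rec}) and the equivalence of all sites give
\be\label{RG}
Z_{k+1}=T(Z_k^2),\qquad Y^q_{k+1}=T(Y^q_kZ_k),
\en
\be\label{obs}
L(Z_k)=L(Y^1_k)=g_k,\qquad L(Y^q_K)=g_KN^{q-1}\langle I_q\rangle .
\en
The first recursion has a marginal direction at $Z=1$, so it is not a contraction there. The inversion identity controls the motion in that direction.

\begin{lemma}\label{L3}
For small $\eps$ the sequences $Z_k$, $Y^1_k$ and $g_k$ converge. The limits $Z_*$ and $g$ satisfy $\|Z_k-Z_*\|\le C\eps(2/3)^k$ and $g=\eps/\sqrt{2\pi}+O(\eps^2)$. Moreover $Z_*=1+gR_0+O(g^2)$ is the sum of a convergent power series in $g$.
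\end{lemma}

\begin{proof}
Put $U_k=Z_k-1$, $Y_k=Y^1_k$ and $v_k=(U_k,Y_k)\in(\cX_0\cap\ker\omega)\oplus\cX_1$. Then
\[
v_{k+1}=\mathcal Av_k+\big(T(U_k^2),\,T(Y_kU_k)\big),\qquad \mathcal A=2T\oplus T .
\]
By Lemma \ref{L2} and (\ref{LT}), $\mathcal A$ is the identity on the range of the spectral projection $\cP(U,Y)=(L(U)R_0,L(Y)\widetilde R_1)$, and has spectral radius at most $1/2$ on its kernel. We use the equivalent norm
\[
|v|=\|\cP v\|+\sup_{j\ge0}(3/5)^{-j}\|\mathcal A^j(1-\cP)v\| .
\]
The density of $X_0$ is $O(\eps)$, and $\|E^0_u\|$ and $\|F^1_u\|$ are integrable, so $|v_0|\le C\eps$. By (\ref{obs}) and Wegner's bound, $\|\cP v_k\|\le C\eps$ for all $k$. Thus $|v_{k+1}|\le C\eps+\frac35|v_k|+C|v_k|^2$, and by induction $|v_k|\le C'\eps$.

Now (\ref{inv}) gives $L(Y_{k+1}Z_k^2)=L(Y_kZ_kZ_{k+1})$. Subtracting $L(Y_kZ_k^2)$ from both sides we find
\[
g_{k+1}-g_k=L\big(Y_kZ_k(Z_{k+1}-Z_k)\big)-L\big((Y_{k+1}-Y_k)(Z_k^2-1)\big).
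\]
With $\delta_k=|v_{k+1}-v_k|$ this implies $|g_{k+1}-g_k|\le C\eps\,\delta_k$. Therefore
\[
\delta_{k+1}\le C\eps\,\delta_{k+1}+(3/5+C\eps)\,\delta_k .
\]
So $\delta_k\le C\eps(2/3)^k$ and $|g-g_0|\le C\eps^2$. Lastly, write $Z_*=1+gR_0+U$ with $L(U)=0$. The fixed point equation implies $U=(1-2T)^{-1}(1-R_0L)\,T((gR_0+U)^2)$, the inverse being taken on $\ker\omega\cap\ker L$. By the analytic implicit function theorem its unique small solution is analytic in $g$ and is $O(g^2)$.
\end{proof}

A marked site is carried through the generations by the operators $T_kF=T(FZ_k)$. They converge to $T_*F=T(FZ_*)$.

\begin{lemma}\label{L4}
For $0<\eps\le\eps_0(\bar q)$ and all $0<q\le\bar q$, the operator $T_*$ on $\cX_q$ has an algebraically simple eigenvalue $\mu_q=2^{-\Delta_q}>0$, and the rest of its spectrum has strictly smaller modulus. The limit $V_q=\lim_k\mu_q^{-k}Y^q_k$ exists, is a corresponding eigenvector, and has $\omega(V_q)>0$. Moreover $\Delta_1=0$, and the expansions (\ref{virial}) and (\ref{half}) hold as stated.
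\end{lemma}

\begin{proof}
By compactness it is enough to work near a given $q_0\in[0,\bar q]$. Let $\cV$ be spanned by $\eta^q$ if $q_0<1/2$, by $\widetilde R_q$ if $q_0>1/2$, and by $\eta^q$ and $R_q$ if $q_0=1/2$. By Lemma \ref{L2}, for $q>0$ near $q_0$ a fixed circle about the origin has the eigenvalues of $T|_{\cV}$ outside it and the rest of the spectrum on $\cX_q$ inside. We can choose it to avoid the spectrum of the compact operator $T$ on all of $\cB_1$ at $q_0$. By norm continuity the resolvent is then bounded on the circle, uniformly for $q$ near $q_0$. It preserves $\cX_q$, because the resolvent set is connected.

Let $\cP$ and $\cP_*$ now be the spectral projections of $T$ and $T_*$ on $\cX_q$ for the exterior of the circle. Uniformly in $q$ we have $\|\cP_*-\cP\|=O(\eps)$. When the range of $\cP_*$ is identified with $\cV$ by $\cP$, the operator $T_*$ acts as
\be\label{eff}
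F\mapsto TF+g\,\cP T(FR_0)+O(\eps^2)F .
\en
For $q_0\ne1/2$ this gives a simple dominant eigenvalue $\mu$. Its eigenvector is close to $\eta^q$ or $\widetilde R_q$, so $\omega$ does not vanish on it.

The first-order term involves only $2\times2$ matrices. Let $\gamma$ be a standard complex Gaussian. Applying (\ref{schur}) at the marked level, we obtain for $q>1/2$ the two-level integral of \cite{FOR}:
\[
L(\widetilde R_qR_0)=\int\big\langle(1+|\gamma|^2/v^2)^{1-q}-1\big\rangle\,dv=-\pi\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)} .
\]
By (\ref{LT}), $\mu=2^{q-1}[1+gL(\widetilde R_qR_0)]+O(g^2)$. This is (\ref{virial}), and the series converges by Lemma \ref{L3} and analytic perturbation theory.

Applying (\ref{schur}) at the unmarked level instead, we get
\[
L(F^q_uF_{u',1})=\big\langle p_1(|\gamma|^2/v-u')\,|\gamma/v|^{2q}(1+|\gamma/v|^2)^{1-q}\big\rangle ,
\]
with $v$ Gaussian of mean $u$ and variance one. By (\ref{etaq}) this gives $L(\eta^qF_{u',1})=p_1(u')$, and so $L(\eta^qR_0)=1$. For $q_0=1/2$ the matrix of (\ref{eff}) in the basis $(\eta^q,R_q)$ is therefore
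\[
\begin{pmatrix}2^{-q}+O(\eps)&b_q+O(\eps)\\ 2^{q-1}g+O(\eps^2)&2^{q-1}+O(\eps)\end{pmatrix}.
\]
Its discriminant is $[(2^{q-1}-2^{-q})^2+2^{q+1}b_qg]\,(1+O(\sqrt\eps))$, with $b_q>0$. So one eigenvalue $\mu$ exceeds the other in modulus by at least $c\sqrt\eps$, and its eigenvector is close to $\eta^q$. At $q=1/2$ we find $\mu=2^{-1/2}[1+(\sqrt\pi\,g\ln2)^{1/2}]+O(\eps)$, which is (\ref{half}).

In all cases $\|(T_*/\mu)^j\|\le C\eps^{-1/2}$, and $(T_*/\mu)^j$ converges in norm to a rank one projection $\Pi_q$ with $\omega\Pi_q\ne0$. The products $\mathcal T_j=\mu^{-j}T_{j-1}\cdots T_0$ satisfy
\be\label{duhamel}
\mathcal T_j=(T_*/\mu)^j+\sum_{i<j}(T_*/\mu)^{j-1-i}\mu^{-1}(T_i-T_*)\mathcal T_i .
\en
Since $\sum_i\|T_i-T_*\|\le C\eps$, they are bounded by $C'\eps^{-1/2}$ and converge to $\Pi_q(1+S)$ with $\|S\|=O(\sqrt\eps)$. The operator $\cP_*(1+S)$ is close to the identity on $\cV$, so it maps $\cV$ onto the range of $\cP_*$. Hence $\omega\Pi_q(1+S)$ does not vanish on $\cV$. By Lemma \ref{L2}, the continuous function
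\[
a(u)=\lim_j\mu^{-j}\,\omega(T_{j-1}\cdots T_0F^q_u)
\]
is then not identically zero. The numbers $\omega(T_{j-1}\cdots T_0F^q_u)$ are nonnegative, which forces $\mu>0$ and $a\ge0$. Thus $\omega(V_q)=\langle a(X_0)\rangle>0$. Finally $\mu_1=1$, because $Y^1_k$ has a nonzero limit by Lemma \ref{L3}.
\end{proof}

It remains to exclude the vanishing of amplitudes, with a threshold $\eps_0$ that does not depend on the number or positions of the points. Call $F\in\cX_q$ {\it positive} if $\omega(F)>0$ and $F=\lim_ka_k\langle F_{X^{(k)},f}\rangle$. Here $a_k>0$, the $X^{(k)}$ are random matrices with marked indices $x_i$, and $f=\prod_{i=1}^n|\psi_{x_i}|^{2q_i}$ with fixed $n\ge0$ and $q_i>0$. The functions $1$, $Z_*$ and $V_q$ are positive.

\begin{lemma}\label{L5}
If $F$ and $F'$ are positive, then so is $T(FF')$, and $L(FF'Z_*)>0$.
\end{lemma}

\begin{proof}
Here constants may depend on $F$, $F'$ and $\eps$, but not on $k$ or the matrix size. Let $X$ be the direct sum of independent approximating matrices for $F$ and $F'$, and let $a_k$ be the product of their normalizations. H\"older's and Jensen's inequalities show that $\omega(F_{X,f})$ is comparable to
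\[
\Omega(X)=\prod_i\big[(X^2+1)^{-1}_{x_ix_i}\big]^{q_i}.
\]
Put $\mathcal D(\zeta)=\det(X-\zeta)/\det(X-i)$. Evaluating (\ref{body}) at $\eta=1$, $w=0$, $z=\diag(\zeta,\bar\zeta)$, we get for large $k$
\[
a_k\langle\Omega\rangle\ge c,\qquad a_k\langle\Omega\,|\mathcal D(\zeta)|^2\rangle\le Ce^{|\zeta|} .
\]
Apply Markov's inequality to $\int|\mathcal D|^2e^{-2|\zeta|}d^2\zeta$, and then the mean value inequality. Outside a set carrying an arbitrarily small fraction of $\langle\Omega\rangle$, we obtain $|\mathcal D(\zeta)|\le Ce^{|\zeta|}$ for all $\zeta$. Since $\mathcal D(i)=1$, Cauchy's estimate and Jensen's formula then give
\be\label{regular}
|\Tr(X-i)^{-1}|\le C,\qquad \#\{a:|\lambda_a|\le y\}\le Cy\quad(y\ge1).
\en
We call such matrices regular. Thus $a_k\langle\Omega\,;\,X\text{ regular}\rangle\ge c$.

We claim that if $X$ is regular and $t\in\{1,3\}$, then with probability at least $1/2$ the matrix $X'=X+\sqrt t\,G$ satisfies
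\be\label{good}
\Omega(X')\ge c\,\Omega(X),\qquad |\Tr(X'-i)^{-1}|\le C,\qquad \|X'^{-1}\|\le C .
\en
We use random characteristics, as in \cite{vSW2}. Let $B_s$ be Hermitian Brownian motion, let $\cR_s=(X+B_s-\zeta_s)^{-1}$, and let $\dot\zeta_s=-\Tr\cR_s$ with $\zeta_0=iy$ for a large constant $y$. It\^o's formula gives $d\cR=-\cR\,dB\,\cR$. By (\ref{regular}), $|\Tr\cR_0|\le C\ln y$. Stop when $|\Tr\cR_s|=\sqrt y$. Until then $|\zeta_s-iy|\le3\sqrt y$ for $s\le t$. The quadratic variation of $\Tr\cR$ has rate $\Tr|\cR|^4\le Cy^{-5/2}$, and that of $\cR_{xx}$ has rate $(\im\cR_{xx}/\im\zeta)^2$. So for large $y$, with probability at least $0.9$, the process is not stopped and every $\im\cR_{x_ix_i}$ changes by a factor of at most two. Since $|u-\zeta_s|$ is comparable to $|u-i|$ for real $u$, the first two bounds in (\ref{good}) follow.

For the third, let $\mathsf P$ be the spectral projection of $X$ outside $[-y',y']$. The stopped process $\im\Tr\mathsf P\cR_s$ is a nonnegative martingale starting below $Cy/y'$. An eigenvector $\phi$ of $X'$ with eigenvalue in $[-1,1]$ and $\|\mathsf P\phi\|^2\ge1/2$ would, without stopping, make its final value at least $c/y$. For large $y'$ this has probability at most $0.1$. By Wegner's bound in the eigenbasis of $X$, an eigenvector with eigenvalue in $[-\delta,\delta]$ and $\|(1-\mathsf P)\phi\|^2\ge1/2$ occurs with probability at most $Cy'\delta$. Choosing $\delta$ small proves the claim.

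If $X$ is regular, so is $2X$, and $\Omega(2X)\ge c\,\Omega(X)$. The claim with $t=3$ therefore gives $\omega(T(FF'))>0$, so $T(FF')$ is positive.

For the last assertion adjoin an independent unmarked block $X_k$. By (\ref{body}) and Lemma \ref{L3}, its eigenvalues satisfy
\[
\lim_k\Big\langle\prod_a\frac{\lambda_a^2+1}{\lambda_a^2+4}\Big\rangle=1-\frac{3\pi}2g+O(g^2)<1 .
\]
So $\sum_a(\lambda_a^2+4)^{-1}\ge c$ with probability at least $c$. The block is also regular with probability arbitrarily close to one, by the first step with $\Omega=1$. Hence with probability bounded below it is regular and has an eigenvalue $u_0\in[-C,C]$. Diagonalize this block and apply (\ref{schur}) to $(X\oplus X_k)+G$ at the index of $u_0$. For regular $X$ the minor $X'$ obeys (\ref{good}) with probability at least $1/2$. Then $\Tr X'^{-1}$ and $\Tr X'^{-2}$ are bounded. With probability at least $1/2$ over the independent Gaussian vector $\gamma$ we have
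\[
|\gamma^*X'^{-1}\gamma|\le C,\qquad \|X'^{-1}\gamma\|\le C,\qquad |(X'^{-1}\gamma)_{x_i}|^2\ge c\,(X'^{-2})_{x_ix_i}\ \text{ for all } i .
\]
The integrand of (\ref{schur}) is then at least $c\,\Omega(X)$. Averaging and letting $k\to\infty$ gives $L(FF'Z_*)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponents}]
By (\ref{obs}) and Lemmas \ref{L3} and \ref{L4}, $N^{q-1+\Delta_q}\langle I_q\rangle\to L(V_q)/g$. By (\ref{LT}) and Lemma \ref{L5}, $L(V_q)=\mu_q^{-1}2^{q-1}L(V_qZ_*)>0$. The expansions were proved in Lemmas \ref{L3} and \ref{L4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\bar q=1$. The balls of $\Q$ are the vertices of a $3$-regular tree, in which each ball is joined to its two halves and to its parent. The group $PGL_2(\Q)$ acts on this Bruhat--Tits tree by automorphisms \cite{Serre}. If $\varphi(x)\ne\infty$, then $\varphi$ sends every sufficiently small ball around $x$ to the ball around $\varphi(x)$ whose radius is $|\varphi'(x)|$ times as large.

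Choose disjoint balls $B_i\ni x_i$, with radii $r_i$. To each directed edge $u\to v$ such that $v$ is contained in no $B_i$ we attach a function $F_{u\to v}$ as follows. If $u=B_i$, it is $V_{q_i}$. If the branch of the tree behind $u$ contains none of the vertices $B_i$, it is $Z_*$. Otherwise it is $T(F_{u'\to u}F_{u''\to u})$, where $u',u''$ are the other two neighbours of $u$. The last rule also holds in the second case, since $Z_*=T(Z_*^2)$. Put
\be\label{network}
\mathcal N(B_1,\dots,B_n)=L\Big(\prod_{u\sim v}F_{u\to v}\Big).
\en
The total charge is one, so by (\ref{inv}) this number is unchanged when $v$ moves along an edge. It is therefore independent of $v$. Taking $v$ to be an interior vertex of the subtree spanned by the $B_i$, we see that $\mathcal N$ depends only on that subtree as an abstract tree with labelled leaves. In particular $\mathcal N$ is invariant under automorphisms.

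Let $B$ be the smallest ball containing all the $x_i$, and let $F_B$ be the function on the edge from $B$ to its parent. Taking $v$ to be this parent gives $\mathcal N=L(F_BZ_*^2)$, which is strictly positive by Lemma \ref{L5}.

In the finite system $B_i$ contains $2^kr_i$ sites, so its function is $(2^kr_i)^{-\Delta_{q_i}}(V_{q_i}+o(1))$. A fixed number of steps (\ref{rec}) leads from the $B_i$ to $B$. The function of $B$, multiplied by $2^{k\sum_i\Delta_{q_i}}$, thus converges to $\prod_ir_i^{-\Delta_{q_i}}F_B$. If $B$ has $2^h$ sites, the average in (\ref{limit}) is obtained by applying $T_{K-1}\cdots T_h$ and then $L$. By (\ref{duhamel}), started at $h$, this product converges in norm to $\Pi_1$ when $h$ and $K-h$ tend to infinity.

The functional $F\mapsto L(FZ_*^2)$ on $\cX_1$ is $T_*$-invariant by (\ref{inv}), and hence $\Pi_1$-invariant. It is strictly positive on $V_1$. So $\Pi_1F=V_1L(FZ_*^2)/L(V_1Z_*^2)$, and since $L(V_1)=g$,
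\be\label{final}
C_{q_1\dots q_n}(x_1,\dots,x_n)=\frac{g}{L(V_1Z_*^2)}\;\mathcal N(B_1,\dots,B_n)\prod_{i=1}^nr_i^{-\Delta_{q_i}} .
\en
This proves (i). For small $B_i$, replacing them by $\varphi(B_i)$ leaves $\mathcal N$ unchanged and multiplies $r_i$ by $|\varphi'(x_i)|$. This proves (ii).

For (iii) put $q=q_1+q_2$ and $r=|x_1-x_2|$. Take for $B_1,B_2$ the two halves of the ball of radius $r$ around $x_1$. A fixed small ball around $x_1$, of radius $r_0=2^jr$, then sends to its parent the function
\[
T_*^j\,T(V_{q_1}V_{q_2})=(r/r_0)^{\Delta_q}\big[\Pi_qT(V_{q_1}V_{q_2})+o(1)\big].
\]
The first term in brackets is a multiple of $V_q$. Substitution in (\ref{final}) gives (\ref{fusion}), with a constant independent of the other points and powers. To see that it is positive, take $n=3$. The group is transitive on triples of distinct points, so by (i) and (ii) the three-point function is a positive constant times $\prod_{i<j}|x_i-x_j|^{\Delta_{q_l}-\Delta_{q_i}-\Delta_{q_j}}$, where $l$ is the third index. Since $\Delta_{q_3}=\Delta_q$, the limit in (\ref{fusion}) is positive.
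\end{proof}

We close with a few words on the scope of these results. They do not contradict the Euclidean arguments of \cite{BWZ,KCGM,PG}, which constrain the subleading terms of the fusion rule through derivatives and spin. They show that M\"obius covariance, Abelian fusion of the leading operators and the symmetry $q\leftrightarrow1-q$ can all hold for a random Hamiltonian whose spectrum $\Delta_q$ is not a parabola.

The identity (\ref{inv}) does not involve the size of $J/W$. The restriction to weak coupling enters through the convergence of (\ref{RG}) and the estimates on the leading eigenvalues and amplitudes. We expect Theorem \ref{main} to hold along the whole critical line, and also in the $n$-orbital model of \cite{FOR,ROF}, but we have not proved this.

\begin{thebibliography}{99}
\bibitem{EM} Evers F and Mirlin A D 2008 {\it Rev. Mod. Phys.} {\bf 80} 1355
\bibitem{DL} Duplantier B and Ludwig A W W 1991 {\it Phys. Rev. Lett.} {\bf 66} 247
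\bibitem{BWZ} Bondesan R, Wieczorek D and Zirnbauer M R 2017 {\it Nucl. Phys.} B {\bf 918} 52
\bibitem{KCGM} Karcher J F, Charles N, Gruzberg I A and Mirlin A D 2021 {\it Ann. Phys.} {\bf 435} 168584
\bibitem{PG} Padayasi J and Gruzberg I 2023 Conformal invariance and multifractality at Anderson transitions in arbitrary dimensions, arXiv:2306.07340
\bibitem{MSZ} Mu S, Saberi A A and Zirnbauer M R 2026 Multifractality at the integer quantum Hall transition: acquittal of the parabolic law, arXiv:2606.21679
\bibitem{FOR} Fyodorov Y V, Ossipov A and Rodriguez A 2009 {\it J. Stat. Mech.} L12001, arXiv:0909.4704
\bibitem{Dyson} Dyson F J 1969 {\it Commun. Math. Phys.} {\bf 12} 91
\bibitem{BS} Bleher P M and Sinai Ya G 1973 {\it Commun. Math. Phys.} {\bf 33} 23
\bibitem{Melzer} Melzer E 1989 {\it Int. J. Mod. Phys.} A {\bf 4} 4877
\bibitem{LM} Lerner E Yu and Missarov M D 1991 {\it Lett. Math. Phys.} {\bf 22} 123
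\bibitem{Abd} Abdesselam A 2015 Towards three-dimensional conformal probability, arXiv:1511.03180
\bibitem{vSW1} von Soosten P and Warzel S 2017 The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion, arXiv:1705.00923
\bibitem{vSW2} von Soosten P and Warzel S 2018 Delocalization and continuous spectrum for ultrametric random operators, arXiv:1811.10517
\bibitem{ROF} Rushkin I, Ossipov A and Fyodorov Y V 2011 Universal and non-universal features of the multifractality exponents of critical wave-functions, arXiv:1101.4532
\bibitem{BG} Bogomolny E and Giraud O 2011 Multifractal dimensions for all moments for certain critical random matrix ensembles in the strong multifractality regime, arXiv:1112.2164
\bibitem{FKW} Fyodorov Y V, Kupiainen A and Webb C 2015 Towards rigorous analysis of the Levitov--Mirlin--Evers recursion, arXiv:1509.01366
\bibitem{HSSS} Harlow D, Shenker S, Stanford D and Susskind L 2011 Eternal symmetree, arXiv:1110.0496
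\bibitem{HLM} Hung L-Y, Li W and Melby-Thompson C M 2019 $p$-adic CFT is a holographic tensor network, arXiv:1902.01411
\bibitem{MFME} Mirlin A D, Fyodorov Y V, Mildenberger A and Evers F 2006 {\it Phys. Rev. Lett.} {\bf 97} 046803
\bibitem{Wegner} Wegner F 1981 {\it Z. Phys.} B {\bf 44} 9
\bibitem{Efetov} Efetov K 1997 {\it Supersymmetry in Disorder and Chaos} (Cambridge University Press)
\bibitem{SW} Sch\"afer L and Wegner F 1980 {\it Z. Phys.} B {\bf 38} 113
\bibitem{GMZ} Gruzberg I A, Mirlin A D and Zirnbauer M R 2013 {\it Phys. Rev.} B {\bf 87} 125144
\bibitem{Serre} Serre J-P 1980 {\it Trees} (Berlin: Springer), chapter II
\end{thebibliography}

\end{document}
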